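\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Riskhat}{\widehat{\mathcal R}}
\newcommand{\Reg}{R_{WD}}
\newcommand{\Int}{\mathrm{int}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Minimum norm limits of shallow networks:\\ A short proof without $\Gamma$-convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
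\maketitle

\begin{abstract}
We give a short proof of the theorem of Park, Pelakh and Wojtowytsch that shallow ReLU networks which minimize an empirical risk with vanishing weight decay converge to minimum norm interpolants. Convergence follows from one comparison inequality, the law of large numbers and the Arzel\`a--Ascoli theorem. One further lemma yields a dimension-free error bound. The argument removes a scaling hypothesis and saves a factor $\sqrt{\log n}$. We also show that the two descriptions of the Barron semi-norm in the original article differ, and that only one of them makes the theorem true.
\end{abstract}

\section{Introduction}

A wide neural network can match its training labels in many ways, and a small population risk does not reveal what it does away from the data. \citet[Theorem 2.1]{ppw} answer this question for ReLU networks with one hidden layer and a weight decay penalty. As width and sample size grow and the penalty is removed slowly enough, empirical risk minimizers approach interpolants of least Barron semi-norm, with an explicit bound on the population risk.

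In their setting, the data, the biases and the loss are all unbounded. Their proof first obtains a generalization bound by truncating the loss and estimating several tail quantities. This bound then enters a $\Gamma$-convergence argument for the rescaled risk functionals. We simplify the proof in two ways:
\begin{enumerate}
\item We prove convergence without any generalization bound and without $\Gamma$-convergence (Appendix \ref{app convergence}). The minimizers are uniformly Lipschitz, so a small empirical risk already forces pointwise convergence on the support of the data distribution.
\item We derive the error bound from a single event, on which the empirical and population norms of all Barron functions are close (Appendix \ref{app rate}). This event controls both the approximation error and the generalization gap. No truncation errors arise.
\end{enumerate}
These two appendices contain the whole proof and invoke no result of \citet{ppw}. Beyond basic analysis and probability, they use only the textbook symmetrization and contraction inequalities, and those only for the error bound. Section \ref{sec seminorm} and Appendix \ref{app seminorm} concern a necessary correction to the definition of the semi-norm.

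\subsection{Previous work}

\paragraph{Minimum norm interpolation.} The only earlier proof of the theorem known to us is that of \citet{ppw}. \citet{lunk} adapt its combination of generalization bounds and $\Gamma$-convergence to adversarial training on bounded domains. \citet{li} estimate the error of exact minimum norm interpolants on a ball in terms of the fill distance. Comparing with a competitor and extracting a subsequence is the classical approach to Tikhonov regularization; see \citet{burger} for neural networks. Passing from the samples to the support by a Lipschitz bound is also a familiar idea, used for instance by \citet{finlay}.

\paragraph{Generalization bounds.} The Rademacher complexity of shallow networks is estimated by contraction in \citep{bach, emw}. From \citet[Lemma D.2]{ppw} we borrow the observation that biases beyond the radius of the sample are redundant. \citet{maurer} show that concentration inequalities for unbounded differences make truncation unnecessary in Rademacher bounds. We prove the case we need in a few lines by the martingale argument of \citet{kontorovich}.

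\paragraph{Barron space.} Approximation by randomly sampled neurons goes back to Maurey \citep{pisier} and \citet{barron}. Norms defined by closed convex hulls, and their integral representations, are treated by \citet{siegel}. \citet{savarese} and \citet{ongie} study the cost of representing a function when biases are free.

\subsection{Preliminaries}\label{sec prelim}

\paragraph{Conventions.} The data distribution $\mu$ on $\R^d$ is sub-Gaussian: there are $C_0,\sigma>0$ with
\[
\E_\mu \exp\big(t(\|x\|-\E_\mu\|x\|)\big)\le C_0\,e^{t^2\sigma^2/2}\qquad\text{for all }t>0.
\]
We measure its size by
\[
\kappa^2 := 2\,(\E_\mu\|x\|)^2+8\sigma^2\log(e+C_0).
\]
For each $n$, let $S_n=(x_1,\dots,x_n)$ be an iid sample from $\mu$ with empirical measure $\mu_n$. The joint law of the samples for different $n$ is arbitrary. We write $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the norms of $L^2(\mu)$ and $L^2(\mu_n)$, and $z_+=\max\{z,0\}$. The letter $C$ stands for absolute constants. For $\theta=(a,W,b)\in\R^m\times\R^{m\times d}\times\R^{m+1}$ and a target function $f^*$, set
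\begin{gather*}
f_\theta(x)=b_0+\sum_{j=1}^m a_j(w_j\cdot x+b_j)_+,\qquad \Reg(\theta)=\frac12\sum_{j=1}^m\big(a_j^2+\|w_j\|^2\big),\\
\Riskhat_{n,m,\lambda}(\theta)=\frac12\|f_\theta-f^*\|_n^2+\lambda\,\Reg(\theta).
\end{gather*}

\paragraph{Concepts.} Let
\[
\phi_{w,b}(x)=(w\cdot x+b)_+-b_+,\qquad \D=\{\pm\phi_{w,b}:\|w\|\le1,\ b\in\R\},\qquad \F_1=\overline{\conv\D},
\]
where the closure refers to locally uniform convergence. By homogeneity, $Q\F_1$ is the class $\F_Q$ which \citet[Appendix C]{ppw} use as the Barron ball of radius $Q$. Accordingly, the homogeneous Barron space $\B$ consists of the functions with finite semi-norm
\[
[f]_\B=\min\{Q\ge0: f-f(0)\in Q\F_1\}.
\]
Since $\F_1$ is a closed, convex, symmetric set of $1$-Lipschitz functions, we have:
\begin{enumerate}
\item[(B1)] $[f_\theta]_\B\le\sum_j|a_j|\,\|w_j\|\le\Reg(\theta)$.
\item[(B2)] Every $f\in\B$ is $[f]_\B$-Lipschitz.
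\item[(B3)] If $f_k\to f$ locally uniformly, then $[f]_\B\le\liminf_k[f_k]_\B$.
\end{enumerate}

\section{General convergence result}

\begin{thm}\label{thm main}
Let $f^*\in\B$ and $Q=[f^*]_\B$. Given $m_n\in\N$ and $\lambda_n>0$, write $f_n=f_{\theta_n}$, where $\theta_n$ is any minimizer of $\Riskhat_{n,m_n,\lambda_n}$.
\begin{enumerate}
\item Suppose that $\lambda_n\to0$ and $\lambda_nm_n\to\infty$. Almost surely, for every choice of minimizers, each subsequence of $(f_n)$ contains a subsequence that converges locally uniformly and in $L^p(\mu)$ for all $p<\infty$. Its limit $\hat f\in\B$ equals $f^*$ $\mu$-almost everywhere, and
\[
[\hat f]_\B=\min\{[f]_\B: f\in\B,\ f=f^*\ \mu\text{-a.e.}\}\le[f^*]_\B.
\]
\item Let $n\ge2$, $m=m_n$ and $\lambda=\lambda_n$. With probability at least $1-n^{-2}$, every minimizer satisfies
\begin{equation}\label{eq rate}
\|f_n-f^*\|_\mu^2\le C\left(\frac{Q^2}{m}\,\E_\mu\|x\|^2+\lambda Q+\kappa^2Q^2\Big(1+\frac{\kappa^2Q}{\lambda m}\Big)^2\sqrt{\frac{\log n}{n}}\right).
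\end{equation}
\end{enumerate}
\end{thm}

\begin{rmk}
Theorem \ref{thm main} contains Theorem 2.1 of \citet{ppw}.
\begin{enumerate}
\item Their scaling assumptions are those of the first part, together with $\log n/\sqrt n\ll\lambda_n$. We do not need this last condition.
\item Their error bound is stated up to higher order terms. It consists of the first two terms of \eqref{eq rate} and the term $Q^2(\E_\mu\|x\|+\sigma^2)\log n/\sqrt n$. As $\lambda m\to\infty$, our third term is $o(\log n/\sqrt n)$, so it is of higher order than theirs.
\item Our third term is at most $4\lambda Q$ once $\lambda\ge\kappa^2Q\max\{1/m,\sqrt{\log n/n}\}$. Under their scaling this holds for all large $n$, and their bound then follows with no remainder at all.
\end{enumerate}
\end{rmk}

The two parts are proved in Appendices \ref{app convergence} and \ref{app rate}. The reason for the shortcut is as follows. To compute the $\Gamma$-limit of $\lambda^{-1}\Riskhat_{n,m,\lambda}$, \citet{ppw} show that the generalization gap is $o(\lambda)$. For minimizers, however, comparison with one competitor gives both $\limsup_n[f_n]_\B\le Q$ and $\|f_n-f^*\|_n\to0$. After that, it suffices to know that each ball of positive measure eventually contains a positive fraction of the sample.

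\section{Minimum norm interpolants and unbounded biases}\label{sec seminorm}

\citet[Definition C.1]{ppw} introduce the Barron semi-norm through integral representations, as
\[
[f]_\Int=\inf\Big\{\tfrac12\,\E_\pi\big[a^2+\|w\|^2\big]: f=f(0)+\E_\pi[a\,\phi_{w,b}]\Big\},
\]
where $\pi$ ranges over probability measures on $\R\times\R^d\times\R$. Their Lemma C.2 identifies this with $[f]_\B$, and their compactness and complexity arguments are carried out for the classes $\F_Q$. The two descriptions give the same space, but on $\R^d$ they do not give the same semi-norm.

\begin{prop}\label{prop seminorm}
\begin{enumerate}
\item For all $f:\R^d\to\R$ we have $[f]_\B\le[f]_\Int\le2\,[f]_\B$.
\item Let $\mu$ be uniform on $[0,1]$, $f^*(x)=x_+$ and $\lambda_n\to0$. For any widths $m_n$, there are almost surely minimizers $f_n$ that converge locally uniformly to a function $\hat f$ with $[\hat f]_\Int=2$, although $[f^*]_\Int=1$.
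\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app seminorm}. Suppose that the original theorem is read with $[\cdot]_\Int$. By Theorem \ref{thm main} and the first claim, all of its assertions hold, including the error bound, with the exception of $[\hat f]_\Int\le[f^*]_\Int$. By the second claim, that inequality is false. Its sharp replacement is $[\hat f]_\Int\le2\,[f^*]_\Int$.

\section{Conclusion}

For noiseless labels, convergence to a minimum norm interpolant rests on approximation and equicontinuity alone. The penalty may therefore vanish arbitrarily fast relative to the sample size, provided that $\lambda m\to\infty$. Rademacher complexity enters only when one asks for a rate that is independent of the dimension.

\appendix

\section{Proof of convergence}\label{app convergence}

Minimality is used only through the following deterministic inequality. Set
\[
V_n=\sup_{\phi\in\D}\|\phi\|_n^2\le\frac1n\sum_{i=1}^n\|x_i\|^2.
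\]

\begin{lem}[Comparison]\label{lem comparison}
With $m=m_n$ and $\lambda=\lambda_n$, every minimizer satisfies
\[
\|f_n-f^*\|_n^2+2\lambda\,[f_n]_\B\le\eta_n:=2\lambda Q+\frac{Q^2V_n}{m}.
\]
\end{lem}

\begin{proof}
Write $f^*=f^*(0)+Qh$ with $h\in\F_1$. Any $\psi\in\conv\D$ is the mean of a random element of $\D$. Take independent copies $\phi_1,\dots,\phi_m$ of this element and put $F=f^*(0)+\frac Qm\sum_j\phi_j$. Since $\frac Qm\phi_{w,b}=s\,\phi_{sw,sb}$ for $s=\sqrt{Q/m}$, the function $F$ is a network of width $m$ with $\Reg\le Q$. By (B1), minimality and the bias--variance decomposition,
\[
\|f_n-f^*\|_n^2+2\lambda[f_n]_\B\le2\lambda Q+\E\|F-f^*\|_n^2\le2\lambda Q+Q^2\|\psi-h\|_n^2+\frac{Q^2V_n}m.
\]
Now let $\psi\to h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}, part 1]
{\bf Step 1. The event.} For $u\in L^4(\mu)$, the fourth moment of $\int u\,d\mu_n-\int u\,d\mu$ is $O(n^{-2})$. This is summable, so $\int u\,d\mu_n\to\int u\,d\mu$ almost surely. Thus, almost surely, $V_n$ is bounded, $\mu_n(B)\to\mu(B)$ for every open ball $B$ with rational center and radius, and all samples lie in $\supp\mu$. Fix such an outcome.

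{\bf Step 2. Convergence on the support.} Let $g_n=f_n-f^*$. Lemma \ref{lem comparison} gives
\[
\|g_n\|_n\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\,[f_n]_\B\le Q.
\]
By (B2), the $g_n$ have a common Lipschitz constant $L$. Let $z\in\supp\mu$ and let $B\ni z$ be a rational ball, so that $\mu(B)>0$. For large $n$, some sample point $x_i\in B$ satisfies $g_n(x_i)^2\le\|g_n\|_n^2/\mu_n(B)$, whence
\[
|g_n(z)|\le L\diam B+\frac{\|g_n\|_n}{\sqrt{\mu_n(B)}}.
\]
Letting $n\to\infty$ and then shrinking $B$, we obtain $g_n(z)\to0$.

{\bf Step 3. Compactness.} The $f_n$ are uniformly Lipschitz and bounded at a point. By the Arzel\`a--Ascoli theorem, each subsequence contains one with a locally uniform limit $\hat f$. The $f_n$ are dominated by a multiple of $1+\|x\|$, so the convergence also holds in every $L^p(\mu)$ with $p<\infty$. Step 2 and (B3) show that $\hat f=f^*$ on $\supp\mu$ and $[\hat f]_\B\le[f^*]_\B$.

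Finally, if $f\in\B$ equals $f^*$ almost everywhere, then it does so on $\supp\mu$ by continuity. Replacing $f^*$ by $f$ changes neither the functionals nor the event of Step 1. Hence $[\hat f]_\B\le[f]_\B$.
\end{proof}

\section{Proof of the error bound}\label{app rate}

Let $\eps_1,\dots,\eps_n$ be independent uniform signs, independent of the sample. We use two standard inequalities.
\begin{itemize}
\item \emph{Symmetrization} \citep[Lemma 2.3.1]{vw}. For a class $\mathcal U$ of continuous functions with a $\mu$-integrable envelope,
\[
\E\sup_{u\in\mathcal U}\Big|\sum_i\big(u(x_i)-\E_\mu u\big)\Big|\le2\,\E\sup_{u\in\mathcal U}\Big|\sum_i\eps_iu(x_i)\Big|.
\]
\item \emph{Contraction} \citep[Theorem 4.12]{lt}. Let $I_i\ni0$ be bounded intervals, $T\subseteq\prod_iI_i$, and let $\psi_i:I_i\to\R$ be $L_i$-Lipschitz with $\psi_i(0)=0$. Then
\[
\E\sup_{t\in T}\Big|\sum_i\eps_i\psi_i(t_i)\Big|\le2\,\E\sup_{t\in T}\Big|\sum_i\eps_iL_it_i\Big|.
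\]
\end{itemize}
The sub-Gaussian hypothesis enters only in the form
\begin{equation}\label{eq kappa}
\E_\mu\exp\big(\|x\|^2/\kappa^2\big)\le e,\qquad\text{which implies}\qquad\E_\mu\|x\|^2\le\kappa^2.
\end{equation}
To check this, let $U=(\|x\|-\E_\mu\|x\|)_+$. Chernoff's bound gives $\PP(U>t)\le C_0e^{-t^2/(2\sigma^2)}$, and integrating yields $\E e^{U^2/(4\sigma^2)}\le1+C_0$. Now use $\|x\|^2\le2(\E_\mu\|x\|)^2+2U^2$ and Jensen's inequality with the exponent $8\sigma^2/\kappa^2\le1$.

\begin{lem}[Empirical and population norms]\label{lem gap}
Let $n\ge2$ and $\delta_n=125\sqrt{\log n/n}$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq gap}
\big|\,\|g\|_\mu^2-\|g\|_n^2\,\big|\le\delta_n\big(|g(0)|+\kappa[g]_\B\big)^2\qquad\text{for all }g\in\B.
\end{equation}
\end{lem}

\begin{proof}
Since $[g(\kappa\,\cdot)]_\B=\kappa[g]_\B$, we may rescale the data and assume \eqref{eq kappa} with $\kappa=1$. By homogeneity, it suffices to show that, with the stated probability,
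\[
Z:=\sup_{g\in\G}\Big|\sum_i\big(g(x_i)^2-\E_\mu g^2\big)\Big|\le n\delta_n,\qquad\text{where }\G=\{g:|g(0)|+[g]_\B\le1\}.
\]
The class $\G$ lies in the closed convex hull of $\D\cup\{\pm1\}$. In particular $|g(x_i)|\le r_i:=\max\{1,\|x_i\|\}$ for $g\in\G$. Let $R=\max_ir_i$. As $\E e^{r_i^2}\le2e$, Jensen's inequality gives $\E r_i^2\le2$ and $\E R^2\le\log(2en)\le4\log n$.

{\bf Step 1. The mean.} The square function is $2r_i$-Lipschitz on $[-r_i,r_i]$, so symmetrization and contraction give
\[
\E Z\le8\,\E\sup_{g\in\G}\Big|\sum_i\eps_ir_i\,g(x_i)\Big|.
\]
Fix the sample. By convexity, we need only consider $g=1$ and $g=\phi_{w,b}$ with $\|w\|\le1$. We may take $|b|\le R$, because $\phi_{w,b}(x_i)$ is constant in $b$ on $[R,\infty)$ and on $(-\infty,-R]$. Put $\xi=\sum_i\eps_ir_i$ and $\zeta=\sum_i\eps_ir_ix_i$. Either of the constants $1$ and $b_+$ contributes at most $R|\xi|$. Applying contraction to the remaining term $(w\cdot x_i+b)_+$ and then computing second moments, we get
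\[
\E_\eps\sup_{g\in\G}\Big|\sum_i\eps_ir_i\,g(x_i)\Big|\le R\,\E_\eps|\xi|+2\,\E_\eps\big[\|\zeta\|+R|\xi|\big]\le5R\Big(\sum_ir_i^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\E Z\le40\sqrt{8n\log n}\le114\sqrt{n\log n}$.

{\bf Step 2. The deviation.} Replacing $x_i$ by an independent copy $x_i'$ changes $Z$ by at most $Y=\max\{1,\|x_i\|^2,\|x_i'\|^2\}$, and $\E e^Y\le3e\le9$. Let $Z_i=\E[Z\mid x_1,\dots,x_i]$, and let $Z_i'$ be the same quantity with $x_i'$ in place of $x_i$. Write $\E_i$ for expectation over $x_i$ and $x_i'$ only. Under $\E_i$, the variable $Z_i'$ has mean $Z_{i-1}$, while $Z_i-Z_i'$ is symmetric and at most $Y$ in absolute value. For $0\le t\le1$, Jensen's inequality and the power series of $\cosh$ give
\[
\E_i\,e^{t(Z_i-Z_{i-1})}\le\E_i\,e^{t(Z_i-Z_i')}\le\E\cosh(tY)\le1+t^2\,\E e^Y\le e^{9t^2}.
\]
Iterating over $i$ yields $\E e^{t(Z-\E Z)}\le e^{9nt^2}$. With $t=\sqrt{\log n/n}$, Markov's inequality gives
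\[
\PP\big(Z>\E Z+11\sqrt{n\log n}\big)\le e^{9nt^2-11nt^2}=n^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}, part 2]
Assume \eqref{eq gap}, and note that $\delta_n\le125$. Applied to the elements of $\D$, this inequality gives $V_n\le\E_\mu\|x\|^2+\delta_n\kappa^2\le C\kappa^2$. For $g=f_n-f^*$, Lemma \ref{lem comparison} therefore yields
\begin{equation}\label{eq two bounds}
\|g\|_n^2\le\eta_n\le2\lambda Q+\frac{Q^2}m\E_\mu\|x\|^2+\delta_n\kappa^2Q^2,\qquad
[g]_\B\le2Q+\frac{Q^2V_n}{2\lambda m}\le CQ\Big(1+\frac{\kappa^2Q}{\lambda m}\Big).
\end{equation}
Since $g-g(0)\in[g]_\B\F_1$, we also have
\[
|g(0)|\le\|g\|_n+\|g-g(0)\|_n\le\sqrt{\eta_n}+\sqrt{V_n}\,[g]_\B.
\]
Applying \eqref{eq gap} to $g$ itself, we conclude that
\[
\|g\|_\mu^2\le\eta_n+\delta_n\big(\sqrt{\eta_n}+C\kappa[g]_\B\big)^2\le C\big(\eta_n+\delta_n\kappa^2[g]_\B^2\big).
\]
Inserting \eqref{eq two bounds} gives \eqref{eq rate}.
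\end{proof}

\section{The two Barron semi-norms}\label{app seminorm}

This appendix is not used in the proof of Theorem \ref{thm main}.

\begin{proof}[Proof of Proposition \ref{prop seminorm}]
{\bf Step 1. The lower bound.} Let $\pi$ represent a non-constant function $f$ at finite cost, and put $q=\E_\pi|a|\|w\|\le\frac12\E_\pi[a^2+\|w\|^2]$. Reweighting $\pi$ by $|a|\|w\|/q$ and using homogeneity, we can write $f-f(0)=q\,\E\phi$ for a random $\phi\in\D$. Almost surely, averages of independent copies of $\phi$ converge to $\E\phi$ at all rational points. Being $1$-Lipschitz, they converge locally uniformly. Hence $[f]_\B\le q$.

{\bf Step 2. The upper bound.} Set $\phi_{w,\infty}(x)=w\cdot x$ and $\phi_{w,-\infty}=0$. For each $x$, the map $(a,w,b)\mapsto a\phi_{w,b}(x)$ is continuous on the compact space $\{\pm1\}\times\{\|w\|\le1\}\times[-\infty,\infty]$. By weak compactness, every $h\in\F_1$ is the integral of $a\phi_{w,b}$ against a probability measure on this space. Substituting $\phi_{w,-\infty}=\phi_{0,0}$ and $\phi_{w,\infty}=\phi_{w,0}-\phi_{-w,0}$ gives a representing measure of mass $\tau\le2$ with finite biases. After normalizing it and multiplying $(a,w,b)$ by $\sqrt\tau$, we find $[h]_\Int\le2$. The first claim follows by homogeneity.

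{\bf Step 3. The example.} Clearly $[f^*]_\Int=1$. For $n\ge2$, let $\bar x_n$ and $v_n$ be the mean and variance of $\mu_n$. Almost surely $v_n>0$ and $v_n\to1/12$. If $\Reg(\theta)=s$, then $f_\theta$ is $s$-Lipschitz, so its standard deviation under $\mu_n$ is at most $s\sqrt{v_n}$. That of $f^*$ equals $\sqrt{v_n}$, and therefore
\[
\Riskhat_{n,m_n,\lambda_n}(\theta)\ge\frac{v_n}2(1-s)_+^2+\lambda_ns.
\]
The right side is least at $s_n=(1-\lambda_n/v_n)_+$. This value is attained by the network
\[
f_n(x)=(1-s_n)\,\bar x_n+s_n\big((x+n)_+-n\big),
\]
which has one active neuron with $a_1=w_1=\sqrt{s_n}$. Thus $f_n$ is a minimizer, and it converges locally uniformly to $\hat f(x)=x$.

Suppose that $x=\E_\pi[a\phi_{w,b}(x)]$ on $\R$, where $\pi$ has finite cost. Dividing by $x$ and letting $x\to\pm\infty$, we get $\E_\pi[a\max\{w,0\}]=\E_\pi[a\min\{w,0\}]=1$ by dominated convergence. Hence $\frac12\E_\pi[a^2+w^2]\ge\E_\pi[aw]=2$. Since $x=x_+-(-x)_+$, it follows that $[\hat f]_\Int=2$, in agreement with the one-dimensional formula of \citet{savarese}.
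\end{proof}

\end{document}
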